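\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-Singularity of the Gradient Descent Map for Neural Networks at Every Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for gradient descent (GD), including saddle avoidance, require
the GD map to be \emph{non-singular}: preimages of null sets must be null. For
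neural networks with piecewise analytic activations this is known for almost all
step-sizes, and under a definability assumption for all but finitely many. These
results do not locate the exceptions, so they cannot be applied to any particular
step-size. We prove that for the cross-entropy loss there are no exceptions. If
the network has a linear read-out, the GD and stochastic GD maps are non-singular
for \emph{every} step-size, whatever the architecture, the piecewise analytic
activations and the data. We also determine the exceptional set exactly for an
arbitrary analytic loss that is bounded below, when the network ends in fully
connected layers with a standard activation. For ReLU it equals the exceptional
set of the constant model, which for the squared loss is the single step-size $1$.
For tanh, sigmoid, softplus, GELU, SiLU, leaky ReLU and ELU it is empty.
\end{abstract}

\section{Introduction}
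\label{sec:intro}

A common way to show that gradient descent (GD) almost never behaves badly has
two steps. One first shows that a bad trajectory must eventually enter some set
of measure zero. One then pulls this set back to the initialization along the GD
map $G_\eta(\theta)=\theta-\eta\nabla L(\theta)$. This is how GD is shown to avoid
strict saddles \citep{lee2019} and unstable minima \citep{ahn2022,chemnitz2024}.
The second step needs $G_\eta$ to be \emph{non-singular}, meaning that
$G_\eta^{-1}(A)$ has measure zero whenever $A$ does. We write
\[
  \E(L)=\{\eta>0 : G_\eta \text{ is singular}\}
\]
for the set of step-sizes at which this fails.

\citet[Theorem~1]{craciun2025} showed that $\E(L)$ has measure zero for networks
made of fully connected, convolutional or attention layers, with piecewise
analytic activations and an analytic loss. A network, however, is trained with a
specific step-size, and their theorem does not say whether that step-size lies in
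$\E(L)$. A priori, every activation pattern of every mini-batch could contribute
its own exceptional values, and these could move with the data.

In this paper we compute $\E(L)$. Our main result shows that it is empty for the
loss used in classification and language modelling. The only structural assumption
is a \emph{linear read-out}: the logits depend linearly on some block of the
parameters, as they do whenever the last layer is affine.

\begin{theorem}[\bf The (S)GD map is non-singular for every step-size]
\label{thm:main}
Consider a neural network with piecewise analytic activations and a linear
read-out. It may contain fully connected, convolutional, attention, residual,
recurrent, normalization and pooling layers. Fix any data, and let the loss be the
softmax cross-entropy or the logistic loss. Then for every $\eta>0$, every (S)GD
map $G_\eta$ is non-singular.
\end{theorem}

For other losses, singular step-sizes do exist. Our second result finds all of
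them. Let $L_0(b)=\frac1m\sum_{i=1}^m l(y_i,b)$ be the empirical loss of the
\emph{constant model}, which outputs its parameter $b\in\R^K$ on every input. Call
an activation \emph{leaky} if on each side of $0$ it agrees with an analytic
function on $\R$ that vanishes at $0$ and has positive derivative there. Leaky
ReLU, ELU, SELU and the identity are examples.

\begin{theorem}[\bf The singular step-sizes of a general loss]
\label{thm:general}
Consider a network with piecewise analytic activations that ends in a fully
connected hidden layer with activation $\sigma$ and an affine output layer, both
with biases. Fix any data and any loss such that each $l(y_i,\cdot)$ is analytic
and bounded below.
\begin{enumerate}
\item[(a)] If $\sigma$ is ReLU, then $\E(L)=\E(L_0)$.
\item[(b)] If $\sigma$ is analytic, non-constant and has a finite limit at
$+\infty$ or at $-\infty$ (as do tanh, sigmoid, softplus, GELU and SiLU), then
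$\E(L)=\emptyset$.
\item[(c)] If $\sigma$ is leaky, then $\E(L)=\emptyset$, provided that the
preceding layer is also fully connected with a leaky activation, or that $l$ is
the squared loss.
\end{enumerate}
\end{theorem}

The set $\E(L_0)$ has at most $K$ elements and does not depend on the inputs, the
widths or the depth. For the squared loss $l(y,z)=\frac12|z-y|^2$ it is $\{1\}$.
So a ReLU regression network as in (a) has exactly one singular step-size, the
same for all data and all mini-batches.

Both proofs use a classical geometric fact: at a singular step-size, $G_\eta$
collapses line segments, and $L$ is a parabola along them. The cross-entropy grows
only linearly in the read-out weights, so no such segment can be parallel to the
space of these weights. The difficulty in Theorem~\ref{thm:main} is that the
segments may also move the hidden parameters, about which we know nothing beyond
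local analyticity. Our key step shows that singularity persists when a large space
of offsets is added to the logits (Proposition~\ref{prop:offset}). A suitable
offset then turns a collapsed segment towards the read-out weights.

\subsection{Related Works}

If $\nabla L$ is $\Gamma$-Lipschitz and $\eta<1/\Gamma$, then $G_\eta$ has a
Lipschitz inverse and is non-singular. This is the setting of \citet{lee2019}.
For $C^1$ maps, \citet{ponomarev1987} showed that non-singularity is equivalent to
the Jacobian being invertible almost everywhere.

Without Lipschitz smoothness, most results concern generic step-sizes.
\citet{bianchi2022} and \citet{musat2025} treat almost all step-sizes under $C^2$
assumptions. Related genericity statements appear for schedules in
\citet{musat2026}, for piecewise smooth losses in \citet{traore2026}, and for
analytic architectures in \citet{wang2026}. For losses definable in an o-minimal
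structure, which include those of most practical networks, it suffices to exclude
finitely many step-sizes \citep{bolte2020,bolte2023}. This is the strongest general
bound on the exceptional set that we know of. It does not identify the set or decide
whether it is empty.

More is known for special models. \citet{craciun2024} prove non-singularity for
linear networks with the squared loss. They also give extensions to bounded or
analytic activations, so our results may overlap with theirs for such
activations. \citet[Proposition~5]{moon2026} covers every step-size for a matrix
factorization problem. We are not aware of an earlier result that covers every
step-size for arbitrary architectures and piecewise analytic activations, or that
computes $\E(L)$ for deep ReLU networks.

The closest work is \citet{craciun2025}, whose setting we adopt. The tools in
Section~\ref{sec:analytic} are essentially known, and we prove them for
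completeness. Lemma~\ref{lem:cells} is a variant of the fact that piecewise
analytic functions are closed under composition \citep{lee2020}.
Lemma~\ref{lem:criterion} combines Ponomarev's criterion with the observation of
\citet{craciun2025} that the obstruction is a constant eigenvalue of the Hessian.
Lemma~\ref{lem:lines} is an analytic version of a lemma of \citet{hartman1959} on
degenerate gradient maps. Our contribution is the determination of these constant
eigenvalues for neural networks.

\subsection{Organization of the Paper}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:analytic}
describes singular step-sizes geometrically. Theorem~\ref{thm:main} is proved in
Section~\ref{sec:main}. Theorem~\ref{thm:general} is proved in
Section~\ref{sec:general} and Appendix~\ref{app:proofs}.
Section~\ref{sec:discussion} gives consequences for training and examples that
explain the hypotheses.

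\section{Setting}
\label{sec:setting}

\paragraph{Notation and Conventions.}
A null set is a set of Lebesgue measure zero, and analytic means real analytic. A
\emph{box} is a product of non-empty open intervals. For $z\in\R^N$ we write
$e^z=(e^{z_1},\dots,e^{z_N})$. We use two standard facts about an analytic function
on a connected open set. If all its derivatives vanish at one point, it vanishes
identically (the identity theorem). If it does not vanish identically, its zero set
is null \citep{mityagin2020}.

\paragraph{Supervised Learning.}
Fix data $(x_i,y_i)_{i=1}^m$. For parameters $\theta\in\R^n$, let
$f_i(\theta)\in\R^K$ be the output of the model on $x_i$, and let
$f=(f_1,\dots,f_m)\in\R^N$ with $N=mK$. The empirical loss is
\[
  L(\theta)=\sum_{i=1}^m \ell_i(f_i(\theta)),\qquad \ell_i=\tfrac1m\,l(y_i,\cdot),
\]
where each $\ell_i$ is analytic on $\R^K$. The \emph{softmax cross-entropy} is
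$l(y,z)=\log\sum_k e^{z_k}-\ip{y}{z}$, with $y$ a probability vector. The
\emph{logistic loss} is $l(y,z)=\log(1+e^z)-yz$, with $y\in[0,1]$. For sequence
models, $i$ runs over all predicted positions.

\paragraph{Neural Networks.}
A function $\sigma:\R\to\R$ is \emph{piecewise analytic} if it is analytic outside
a closed discrete set of \emph{breakpoints}. A \emph{network} is a finite sequence
of real functions of $\theta$, called \emph{nodes}. Each node is a coordinate of
$\theta$, or an analytic function $\R^k\to\R$ of earlier nodes, or a piecewise
analytic function of one earlier node. The data enter as constants, and the
coordinates of $f$ are nodes. This allows arbitrary weight sharing and covers all
layers named in Theorem~\ref{thm:main}. Normalization layers are taken with the
usual positive constant added to the variance, and max-pooling is built from
$\max(s,t)=s+\mathrm{ReLU}(t-s)$.

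\paragraph{Linear Read-Out.}
The network has a \emph{linear read-out} if the coordinates split as
$\theta=(w,\varphi)\in\R^p\times\R^q$ so that
\begin{equation}
\label{eq:readout}
  f(w,\varphi)=H(\varphi)\,w
\end{equation}
for some matrices $H(\varphi)\in\R^{N\times p}$. The main example is
$f_i=Wh_i(\varphi)+b$ with $w=(W,b)$, and the bias may be absent. A transformer
whose output matrix is tied to its input embedding also qualifies if a
normalization layer directly precedes that matrix: take $w$ to consist of the gain
and shift of this layer, together with the output bias if there is one.

\paragraph{Stochastic GD (SGD).}
Let $D(L)$ be the open set of points near which $L$ is analytic. A \emph{GD map} is
any map $G_\eta:\R^n\to\R^n$ that equals $\theta-\eta\nabla L(\theta)$ on $D(L)$. The
complement of $D(L)$ is null by Lemma~\ref{lem:cells}, so the remaining values do
not affect non-singularity. An \emph{SGD map} is a GD map for the loss of a
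mini-batch. Since the data are arbitrary, it is enough to treat GD maps.

\section{Analyticity and Constant Eigenvalues of the Loss}
\label{sec:analytic}

We first cover almost all of the parameter space by pieces on which the network is
analytic. We then describe what happens on such a piece at a singular step-size.

\begin{lemma}[\bf Cells]
\label{lem:cells}
For every network there is a countable family of boxes, called \emph{cells}, whose
union has null complement and on each of which all nodes are analytic. On each cell,
the argument of each activation is either constant or stays in one open interval
that contains no breakpoint.
\end{lemma}

\begin{proof}
Start with the box $\R^n$ and add the nodes one at a time. Only a node $\sigma(g)$
with $\sigma$ piecewise analytic requires a refinement. Let $g$ be analytic on a
box $B$. If $g$ is constant, keep $B$. Otherwise every level set of $g$ is null, so
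the preimage of the breakpoints is null and closed in $B$. Its complement in $B$ is
a countable union of boxes, and we replace $B$ by these. Each of them is connected,
so $g$ maps it into one interval without breakpoints.
\end{proof}

\begin{definition}[\bf Constant eigenvalues]
Let $F$ be analytic on a connected open set $X$. A real number $\lambda$ is a
\emph{constant eigenvalue} of $F$ on $X$ if $\det(\nabla^2F-\lambda I)=0$ throughout
$X$. By the identity theorem, it suffices that this holds on a non-empty open subset.
\end{definition}

\begin{lemma}[\bf Criterion for singularity]
\label{lem:criterion}
Let $L$ be analytic on each of countably many boxes whose union has null
complement, and let $\eta\ne0$. Then $G_\eta$ is singular if and only if $1/\eta$ is
a constant eigenvalue of $L$ on one of the boxes.
\end{lemma}

\begin{proof}
On each box, $DG_\eta=I-\eta\nabla^2L$. If $\det DG_\eta$ vanishes on a box $B$, then
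$G_\eta(B)$ is null by Sard's theorem, and its preimage contains $B$. Otherwise
$\det DG_\eta\neq0$ almost everywhere. Up to a null set, $\R^n$ is then covered by
countably many open sets on which $G_\eta$ is a diffeomorphism onto its image. The
preimage of a null set meets each of them in a null set.
\end{proof}

Each cell has at most $n$ constant eigenvalues. Hence $\E(L)$ is countable for
every network and every analytic loss. This includes recurrent networks, which
\citet{craciun2025} left open. In this generality no better bound is possible
(Example~\ref{ex:countable}), and to go further we need the following geometric
description.

\begin{lemma}[\bf Collapsed lines]
\label{lem:lines}
Let $F$ be analytic on a convex open set $X\subset\R^n$, with constant eigenvalue
$\lambda$. Then for every $\theta\in X$ there is a unit vector $v$ such that
\begin{equation}
\label{eq:line}
  \nabla F(\theta+tv)=\nabla F(\theta)+\lambda t v
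  \qquad\text{whenever }\theta+tv\in X.
\end{equation}
In particular $\nabla^2F(\theta)v=\lambda v$, and
$F(\theta+tv)=F(\theta)+t\ip{\nabla F(\theta)}{v}+\lambda t^2/2$ for these $t$.
\end{lemma}

\begin{proof}
Put $\Phi(\theta)=\nabla F(\theta)-\lambda\theta$. The matrix $D\Phi$ is symmetric, and
its maximal rank $r$ on $X$ is less than $n$. The set $X_0$ where the rank is $r$ is
open and dense, because the minors of $D\Phi$ are analytic.

Let $\theta\in X_0$. By the constant rank theorem, $\theta$ has a neighborhood
$O\subset X_0$ such that $\Phi(O)$ is an $r$-dimensional submanifold and
$Y=O\cap\Phi^{-1}(\Phi(\theta))$ is a connected submanifold of dimension $n-r$. Let
$T$ be the tangent space of $\Phi(O)$ at $\Phi(\theta)$. At every $\theta'\in Y$ the
image of $D\Phi(\theta')$ is $T$. By symmetry, the tangent space of $Y$ at $\theta'$ is
$\ker D\Phi(\theta')=T^\perp$, which does not depend on $\theta'$. So $Y$ is an open
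subset of $\theta+T^\perp$. For a unit vector $v\in T^\perp$, the map
$t\mapsto\Phi(\theta+tv)$ is therefore constant near $0$. By analyticity it is constant
on the whole interval $\{t:\theta+tv\in X\}$, which is \eqref{eq:line}.

For general $\theta$, take $\theta_k\in X_0$ converging to $\theta$ such that the
corresponding unit vectors $v_k$ converge to some $v$. If $\theta+tv\in X$, then
$\theta_k+tv_k\in X$ for large $k$, and \eqref{eq:line} passes to the limit.
\end{proof}

We will also use an elementary consequence of a lower bound.

\begin{lemma}[\bf Almost critical points]
\label{lem:small}
If $F$ is $C^1$ and bounded below on a Euclidean space, then $\inf|\nabla F|=0$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, a minimizer $x$ of $F(x)+\varepsilon|x|^2$ satisfies
$|\nabla F(x)|=2\varepsilon|x|\le2\sqrt{\varepsilon(F(0)-\inf F)}$.
\end{proof}

\section{(Stochastic) Gradient Descent Map is Non-Singular for Every Step-Size}
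\label{sec:main}

We prove Theorem~\ref{thm:main} for a larger class of losses, which isolates the
algebraic property of the softmax that we need.

\begin{definition}[\bf Exp-rational gradients]
An analytic function $\Lambda:\R^N\to\R$ has an \emph{exp-rational gradient} if there
are real polynomials $P_1,\dots,P_N,Q$ in $N$ variables, with $Q$ nowhere zero on
$(0,\infty)^N$, such that $\partial_k\Lambda(z)=P_k(e^z)/Q(e^z)$ for all $k$ and $z$.
\end{definition}

\begin{example}[\bf Some losses with exp-rational gradients]
\label{ex:losses}
Let $\Lambda(z_1,\dots,z_m)=\sum_i\ell_i(z_i)$. For the softmax cross-entropy,
\[
  \frac{\partial\Lambda}{\partial z_{ik}}
  =\frac1m\Big(\frac{e^{z_{ik}}}{\sum_j e^{z_{ij}}}-y_{ik}\Big).
\]
So $\Lambda$ is non-negative and its gradient is bounded and exp-rational. The same
holds for the logistic loss, for the regression loss $\log\cosh(z-y)$, and for the
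squared error of a sigmoid, tanh or softmax output.
\end{example}

In the next two propositions, $\Omega\subset\R^q$ is a box, $X=\R^p\times\Omega$, the map
$H:\Omega\to\R^{N\times p}$ is analytic, and $f(w,\varphi)=H(\varphi)w$. Let
$\V\subset\R^N$ be the linear span of $f(X)$. For an \emph{offset} $\tau\in\R^N$ put
\[
  L^\tau(\theta)=\Lambda(f(\theta)+\tau),\qquad\theta\in X.
\]

\begin{proposition}[\bf Constant eigenvalues survive offsets]
\label{prop:offset}
Let $\Lambda$ have an exp-rational gradient. If $\lambda$ is a constant eigenvalue of
$\Lambda\circ f$ on $X$, then it is a constant eigenvalue of $L^\tau$ on $X$ for every
$\tau\in\V$.
\end{proposition}

\begin{proof}
Put $\Delta^\tau=\det(\nabla^2L^\tau-\lambda I)$, so that $\Delta^0\equiv0$. The set $f(X)$ is
closed under multiplication by real scalars, so every element of $\V$ is a finite
sum of elements of $f(X)$. It therefore suffices to prove that
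\begin{equation}
\label{eq:claim}
  \Delta^\tau\equiv0\quad\Longrightarrow\quad\Delta^{\tau+H(\varphi_0)u}\equiv0
  \qquad\text{for all }\tau\in\R^N,\ u\in\R^p,\ \varphi_0\in\Omega.
\end{equation}

We first describe the derivatives of $\Delta^\tau$. Let $\mathcal R$ be the ring of
functions of $(w,\varphi,\zeta)\in X\times(0,\infty)^N$ of the form
$A(w,\varphi,\zeta)/Q(\zeta)^s$, where $s\ge0$ is an integer and $A$ is a polynomial in
$(w,\zeta)$ whose coefficients are analytic functions of $\varphi$. For
$\rho\in\mathcal R$ write $\rho^\tau(\theta)=\rho(\theta,e^{f(\theta)+\tau})$. The chain rule gives
\[
  \partial_{\theta_j}(\rho^\tau)=(\delta_j\rho)^\tau,\qquad
  \delta_j=\partial_{\theta_j}+\sum_{k=1}^N(\partial_{\theta_j}f)_k\,\zeta_k\,\partial_{\zeta_k}.
\]
The operator $\delta_j$ does not depend on $\tau$. It maps $\mathcal R$ into itself,
because $f$ is polynomial in $w$. Moreover
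$\partial_{\theta_j}L^\tau=\big(\sum_k(\partial_{\theta_j}f)_kP_k/Q\big)^\tau$. It follows that for
each multi-index $\alpha$ there is a single $\rho_\alpha\in\mathcal R$ such that
\[
  \partial^\alpha\Delta^\tau=\rho_\alpha^\tau\qquad\text{for all }\tau\in\R^N.
\]

Now fix $\varphi_0$ and $\alpha$, and put $H_0=H(\varphi_0)$. Write the numerator of
$\rho_\alpha$ at $\varphi_0$ as a finite sum $\sum_\nu a_\nu(w)\zeta^\nu$, where $\nu$ runs over
multi-indices and the $a_\nu$ are polynomials. Substitute $\zeta=e^{H_0w+\tau}$ and group
the terms by the value of $\mu=H_0^\top\nu$. We find that
$\partial^\alpha\Delta^\tau(w,\varphi_0)$ is a nowhere vanishing factor times
\[
  \sum_\mu A_\mu^\tau(w)\,e^{\ip{\mu}{w}},\qquad\text{where}\quad
  A_\mu^\tau(w)=\sum_{\nu:\,H_0^\top\nu=\mu}e^{\ip{\nu}{\tau}}a_\nu(w).
\]
Exponentials $e^{\ip{\mu}{w}}$ with distinct $\mu$ are linearly independent over the
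polynomials. (Restrict to the lines through $0$ on which the finitely many linear forms
$\ip{\mu}{\cdot}$ remain distinct, and use the one-variable statement. The union of
these lines is dense.) So if $\Delta^\tau\equiv0$, then every $A_\mu^\tau$ is the zero
polynomial. All terms of $A_\mu^\tau$ have $\ip{\nu}{H_0u}=\ip{\mu}{u}$, and hence
\[
  A_\mu^{\tau+H_0u}=e^{\ip{\mu}{u}}A_\mu^\tau=0 .
\]
Thus $\partial^\alpha\Delta^{\tau+H_0u}(w,\varphi_0)=0$ for all $w$. This holds for every $\alpha$,
including derivatives with respect to $\varphi$. The identity theorem on the connected
set $X$ gives \eqref{eq:claim}.
\end{proof}

The offsets let us make the residual $\nabla\Lambda$ at $w=0$ almost orthogonal to
everything the network can output. The hidden parameters then almost drop out of
the Hessian.

\begin{proposition}[\bf No non-zero constant eigenvalues]
\label{prop:none}
Let $\Lambda$ be bounded below, with a bounded exp-rational gradient. Then
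$\Lambda\circ f$ has no constant eigenvalue $\lambda\neq0$ on $X$.
\end{proposition}

\begin{proof}
Suppose that $\lambda\ne0$ is one. Fix a closed ball $B\subset\Omega$ with center $\varphi_0$
and radius $R>0$, and let $\theta_0=(0,\varphi_0)$. Since
$\nabla_wL^\tau=H(\varphi)^\top\nabla\Lambda(f+\tau)$, there is $C>0$ such that
\begin{equation}
\label{eq:bounded}
  |\nabla_wL^\tau|\le C\quad\text{on }\R^p\times B,\quad\text{for all }\tau.
\end{equation}

Let $\tau\in\V$. By Proposition~\ref{prop:offset} and Lemma~\ref{lem:lines}, there is
a unit vector $v=(v_w,v_\varphi)$ for which \eqref{eq:line} holds with $F=L^\tau$ and
$\theta=\theta_0$. The function $L^\tau(0,\varphi)=\Lambda(\tau)$ is constant, so the
$\varphi\varphi$-block of $\nabla^2L^\tau(\theta_0)$ is zero. The $\varphi_j$-coordinate of the equation
$\nabla^2L^\tau(\theta_0)v=\lambda v$ therefore reads
\[
  \lambda\,(v_\varphi)_j=\ip{\partial_jH(\varphi_0)\,v_w}{\nabla\Lambda(\tau)}.
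\]
The vector $\partial_jH(\varphi_0)v_w$ lies in $\V$, since $H(\varphi)v_w\in\V$ for all
$\varphi\in\Omega$. If $\Pi$ is the orthogonal projection onto $\V$, we obtain
$|v_\varphi|\le C'|\Pi\nabla\Lambda(\tau)|$ with $C'$ independent of $\tau$.

Put $t=5C/|\lambda|$. The gradient of $\Lambda|_\V$ is $\Pi\nabla\Lambda$. By
Lemma~\ref{lem:small} we can choose $\tau\in\V$ so that
$|v_\varphi|\le\min\{1/2,R/t\}$. Then $|v_w|\ge1/2$ and $\theta_0+tv\in\R^p\times B$. Now
\eqref{eq:line} and \eqref{eq:bounded} give
\[
  \tfrac52C\le|\lambda|\,t\,|v_w|
  =|\nabla_wL^\tau(\theta_0+tv)-\nabla_wL^\tau(\theta_0)|\le2C,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write a cell as $B_w\times\Omega\subset\R^p\times\R^q$. The map $f$ is analytic on it, so the
matrix $H=D_wf$ in \eqref{eq:readout} is analytic on $\Omega$. Hence
$L=\Lambda\circ f$ is analytic on $\R^p\times\Omega$, and a constant eigenvalue on the cell is
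a constant eigenvalue on $\R^p\times\Omega$. By Example~\ref{ex:losses} and
Proposition~\ref{prop:none}, it must be zero. Lemma~\ref{lem:criterion} shows that
$G_\eta$ is non-singular for every real $\eta\ne0$.
\end{proof}

The same proof applies to all the losses in Example~\ref{ex:losses}.

\section{Singular Step-Sizes for General Losses}
\label{sec:general}

A general loss has no algebraic structure to exploit, so we use the last hidden
layer instead. The networks of Theorem~\ref{thm:general} have the form
\[
  f_i=b+W\sigma\big(Ug_i(\xi)+c\big),\qquad\theta=(b,W,U,c,\xi),
\]
where $g_i(\xi)$ is the output of the remaining layers, or $g_i=x_i$ if there are none.
Let $d\ge1$ be the width of the last hidden layer. Write $W_j$ for the $j$-th column of
$W$ and $U_j$ for the $j$-th row of $U$, and put $u_j=(U_j,c_j)$ and $\hat g_i=(g_i,1)$.

\paragraph{Continuation from a cell.}
Suppose $\eta\in\E(L)$ and put $\lambda=1/\eta$. By Lemma~\ref{lem:criterion}, $\lambda$ is a
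constant eigenvalue on some cell. Let $\Omega$ be the projection of this cell to the
$\xi$-coordinates. The pre-activation $\ip{u_j}{\hat g_i}$ is not constant on the cell,
because it contains $c_j$. So on the cell $\sigma$ acts on it through a single piece
$\sigma_{ij}$, which in all three cases of Theorem~\ref{thm:general} extends analytically
to $\R$. The function
\begin{equation}
\label{eq:branch}
  \tilde L=\sum_i\ell_i(\tilde f_i),\qquad
  \tilde f_i=b+\sum_{j=1}^dW_j\,\sigma_{ij}\big(\ip{u_j}{\hat g_i(\xi)}\big),
\end{equation}
agrees with $L$ on the cell and is analytic on the convex set $X=\{\theta:\xi\in\Omega\}$.
Hence $\lambda$ is a constant eigenvalue of $\tilde L$ on $X$. We may test this at any
point of $X$, inside the cell or not.

\begin{lemma}[\bf Eigenvectors at zero weights]
\label{lem:eig}
Let $\theta\in X$ have $W=0$ and $U=0$, and let $\nabla^2\tilde L(\theta)v=\lambda v$. Denote by
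$\beta,V_j,\gamma_j,\psi$ the components of $v$ along $b,W_j,u_j,\xi$, and put
\[
  z_i=\beta+\sum_j\sigma_{ij}(c_j)V_j,\qquad
  J_j=\sum_i\sigma_{ij}'(c_j)\nabla\ell_i(b)\,\hat g_i^\top,\qquad
  S_j=\lambda I-\lambda^{-1}J_jJ_j^\top .
\]
Then $\psi=0$, $\lambda\gamma_j=J_j^\top V_j$, and
\begin{equation}
\label{eq:eig}
  \lambda\beta=\sum_i\nabla^2\ell_i(b)\,z_i,\qquad
  S_jV_j=\sum_i\sigma_{ij}(c_j)\nabla^2\ell_i(b)\,z_i .
\end{equation}
In particular, if $\beta$ and all $V_j$ vanish, then $v=0$.
\end{lemma}

\begin{proof}
At $\theta$ we have $\tilde f_i=b$ and $D\tilde f_i\,v=z_i$. The only second derivatives of
$\tilde f_i$ that can be non-zero there are the mixed ones in $W_j$ and $u_j$, since
every other one vanishes identically or carries a factor from $W$ or $U$. So the
components of $\nabla^2\tilde L(\theta)v$ along $b,W_j,u_j,\xi$ are
\[
  \sum_i\nabla^2\ell_i(b)z_i,\qquad
  \sum_i\sigma_{ij}(c_j)\nabla^2\ell_i(b)z_i+J_j\gamma_j,\qquad J_j^\top V_j,\qquad 0 .
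\]
Equate these with the components of $\lambda v$ and eliminate $\gamma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Choose $\xi$ near which all $g_i$ are analytic, and take $U=0$ and $c=(-1,\dots,-1)$.
Near such a point all pre-activations of the last hidden layer are negative, so
$L(\theta)=L_0(b)$ on a non-empty open set. This set meets a cell, and
Lemma~\ref{lem:criterion} gives $\E(L_0)\subset\E(L)$.

Conversely, let $\eta\in\E(L)$ and continue $L$ as in \eqref{eq:branch}. Each
$\sigma_{ij}$ is zero or the identity. Fix any $b\in\R^K$ and $\xi\in\Omega$, set $W,U,c$ to
zero, and let $v$ be the vector that Lemma~\ref{lem:lines} gives at this point $\theta$.
By Lemma~\ref{lem:eig} we have $\psi=0$, so the whole line $\theta+\R v$ lies in $X$. Also
$z_i=\beta$ for all $i$, so $\nabla^2L_0(b)\beta=\lambda\beta$.

Suppose that $\beta=0$. Since the $\sigma_{ij}$ are linear,
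$\tilde f_i(\theta+tv)=b+t^2a_i$ for some vectors $a_i$. Thus $\tilde L(\theta+tv)$ is even in
$t$, and Lemma~\ref{lem:lines} gives, with $s=t^2$,
\[
  \sum_i\ell_i(b+sa_i)=L_0(b)+\lambda s/2\qquad\text{for all }s\ge0 .
\]
Both sides are analytic in $s\in\R$, so the identity also holds for $s<0$. As
$s\to-\infty$ this contradicts the lower bound on the $\ell_i$. Hence $\beta\ne0$, and
$\lambda$ is an eigenvalue of $\nabla^2L_0(b)$. Since $b$ was arbitrary, $\eta\in\E(L_0)$.
\end{proof}

For the squared loss, an Euler identity forces the collapsed lines into the
read-out, whatever the form of the last hidden layer.

\begin{proposition}[\bf The squared loss]
\label{prop:square}
Let $\Omega$ be a box and let $h_1,\dots,h_m:\R^r\times\Omega\to\R^d$ be analytic functions of
$(u,\xi)$, where the variable $\xi$ may be absent. Suppose that $\lambda>0$ is a constant
eigenvalue of
\[
  F(W,b,u,\xi)=\frac1{2m}\sum_i|Wh_i(u,\xi)+b-y_i|^2 .
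\]
Then at each point $(u,\xi)$ where $D_\xi h_i=0$ for all $i$, the number $\lambda$ is an
eigenvalue of $C=\frac1m\sum_i\hat h_i\hat h_i^\top$, where $\hat h_i=(h_i,1)$. Moreover, at
such a point:
\begin{enumerate}
\item[(i)] if all $h_i$ vanish, then $\lambda=1$;
\item[(ii)] if $\lambda=1$ and $|h_i|<1$ for all $i$, then $\sum_ih_i=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w=(W,b)$, $f_i=w\hat h_i$ and $y=(y_1,\dots,y_m)$. Let $v=(v_w,v_u,v_\xi)$ be the
vector that Lemma~\ref{lem:lines} gives at $\theta=(0,u,\xi)$. On $\{w=0\}$ the function $F$
is constant and $\nabla_wF=-\frac1m\sum_iy_i\hat h_i^\top$. So the $\xi$-rows of
$\nabla^2F(\theta)$ vanish. Hence $v_\xi=0$, and the whole line $\theta+\R v$ lies in the domain.

Along this line, $\frac1m|f-y|^2=2F=\lambda t^2+O(t)$ as $t\to\infty$, and in particular
$|f-y|=O(t)$. Since $f$ is linear in $w$,
\[
  \ip{w}{\nabla_wF}=\tfrac1m\ip{f}{f-y}=2F+\tfrac1m\ip{y}{f-y}=\lambda t^2+O(t).
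\]
By \eqref{eq:line}, the left side equals $\lambda|v_w|^2t^2+O(t)$. So $|v_w|=1$ and $v_u=0$.
The $w$-component of $\nabla^2F(\theta)v=\lambda v$ now reads $v_wC=\lambda v_w$, so $\lambda$ is an
eigenvalue of $C$.

In case (i), $C=\operatorname{diag}(0,\dots,0,1)$. In case (ii), put
$\bar h=\frac1m\sum_ih_i$ and $A=I-\frac1m\sum_ih_ih_i^\top$. Then $A$ is positive definite and
$0=\det(I-C)=-\det(A)\,\bar h^\top A^{-1}\bar h$, so $\bar h=0$.
\end{proof}

Parts (b) and (c) of Theorem~\ref{thm:general} follow from Lemma~\ref{lem:eig} and
Proposition~\ref{prop:square} by varying the hidden bias $c$. The proofs are in
Appendix~\ref{app:proofs}. The proposition also applies when the last hidden layer
is not fully connected.

\begin{cor}[\bf Regression with other architectures]
\label{cor:square}
Consider a network $f_i=Wh_i(\varphi)+b$ with the squared loss. Suppose that on every
cell the $h_i$ agree with functions that are analytic on $\R^q$ and vanish at
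$\varphi=0$. Then $\E(L)=\{1\}$ if $\sum_ih_i$ vanishes on a non-empty open set, and
$\E(L)=\emptyset$ otherwise.
\end{cor}

\begin{proof}
Let $\lambda>0$ be a constant eigenvalue on a cell. Apply Proposition~\ref{prop:square} to
the continuations of the $h_i$, with $u=\varphi$ and no variable $\xi$. By (i), $\lambda=1$. By
(ii), the sum of the continuations vanishes near $0$, hence everywhere, and so
$\sum_ih_i=0$ on the cell. Conversely, let $\sum_ih_i=0$ on an open set, and put
$\bar y=\frac1m\sum_iy_i$. There $\nabla_bL=b-\bar y$, so $G_1$ maps a set of positive measure
into the null set $\{b=\bar y\}$.
\end{proof}

The hypothesis holds, for example, if all activations in the network are ReLU,
leaky or analytic, and the last hidden layer is convolutional or recurrent with
$\sigma(0)=0$, or is a normalization layer with trainable gain and shift.

\section{Discussion}
\label{sec:discussion}

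In the cases we have treated, non-singularity can now be checked by looking at the
loss and the last layers, and no longer rests on a generic choice of step-size.

\paragraph{Application: schedules and saddle points.}
The following consequence holds for all positive step-sizes in the setting of
Theorem~\ref{thm:main}. For the ReLU networks of Theorem~\ref{thm:general}(a) with
the squared loss, it holds for all step-sizes other than $1$.

\begin{cor}
Fix step-sizes $\eta_0,\eta_1,\dots$ that are singular for no mini-batch. For almost every
initialization and every sequence of mini-batches, all SGD iterates lie in the open
set where all mini-batch losses are analytic. Moreover, if $\eta\notin\E(L)$, then GD with
constant step-size $\eta$ converges to a strict saddle in $D(L)$ only from a null set of
initializations.
\end{cor}

\begin{proof}
There are countably many finite sequences of mini-batches, and each gives a
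composition of non-singular maps. Pulling back the null set where some mini-batch
loss is not analytic proves the first claim.

The second claim follows the argument of \citet{lee2019}. At a strict saddle, that
is, a critical point whose Hessian has a negative eigenvalue, $DG_\eta$ has an
eigenvalue larger than $1$. If a map is $C^1$ near a fixed point and its derivative
there has such an eigenvalue, then the fixed point has a neighborhood in which only
a null set of points remain forever (\citealp[Theorem~5.1]{hirsch1977}; see
\citealp[Theorem~5]{musat2025}). Countably many of these neighborhoods cover the strict
saddles in $D(L)$. An orbit converging to such a saddle therefore enters a fixed null
set, and the iterated preimages of that set are null.
\end{proof}

\paragraph{Application: weight decay.}
With weight decay $\kappa$, the update is $\theta\mapsto(1-\eta\kappa)\theta-\eta\nabla L(\theta)$. If
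$\eta\kappa\neq1$, this is a non-zero multiple of $G_{\eta/(1-\eta\kappa)}$. The proof of
Theorem~\ref{thm:main} allows step-sizes of either sign, so in its setting the update is
non-singular whenever $\eta\kappa\ne1$.

\paragraph{The role of the hypotheses.}
Theorem~\ref{thm:main} does not extend to all analytic losses, to all convex Lipschitz
losses, or to networks without a linear read-out.

\begin{example}[\bf Every countable set occurs]
\label{ex:countable}
Let $\{\eta_k:k\in\mathbb Z\}$ be any non-empty countable set of positive numbers. Let $\sigma$
be the continuous function that equals $\eta_k^{-1/2}$ on $[2k,2k+1]$ and is affine on the
remaining intervals. The network $w\sigma(ux)$, with the data point $(1,0)$ and the squared
loss, has $L=\frac12w^2\sigma(u)^2$. At $w=0$ its Hessian is $\operatorname{diag}(\sigma(u)^2,0)$. So
a strip $\R\times(j,j+1)$ has a non-zero constant eigenvalue exactly when $\sigma$ is constant
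on $(j,j+1)$, and that eigenvalue is $\sigma^2$. Thus $\E(L)=\{\eta_k:k\in\mathbb Z\}$, which may
be dense. In particular, Theorem~\ref{thm:general} needs some assumption on $\sigma$.
\end{example}

\begin{example}[\bf Hinge loss and linear loss]
Take one ReLU unit and the input $0$, so that $f=w\,\mathrm{ReLU}(c)+b$. For the hinge
loss $\max\{0,1+f\}$ we have $L=1+wc+b$ on a non-empty open set, so $1\in\E(L)$. The same
happens for the analytic loss $1+f$, although then $\E(L_0)=\emptyset$. So the lower bound
cannot be dropped from Theorem~\ref{thm:general}(a) or from
Proposition~\ref{prop:none}.
\end{example}

\begin{example}[\bf A non-linear read-out]
The activation $\sigma(s)=\log(e^{1+s^2/2}-1)$ is analytic. The model $\sigma(\theta x)$, with the
data point $(1,0)$ and the logistic loss, has $L=1+\theta^2/2$. Its GD map $G_1$ is constant.
\end{example}

\paragraph{Remaining cases.}
We have not determined $\E(L)$ for a general analytic loss when the last hidden layer is
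not fully connected, or when it is leaky and the preceding layer is not as in
Theorem~\ref{thm:general}(c). Also, Proposition~\ref{prop:offset} uses derivatives of all
orders, and we do not know whether Theorem~\ref{thm:main} holds for piecewise $C^2$
activations.

\appendix

\section{Proofs for Smooth and Leaky Activations}
\label{app:proofs}

In both proofs we suppose that $\eta\in\E(L)$, put $\lambda=1/\eta$, continue $L$ as in
\eqref{eq:branch}, and derive a contradiction. We use the notation of
Lemma~\ref{lem:eig}.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Here $\sigma_{ij}=\sigma$. Assume that $\sigma(s)\to\sigma_\infty$ as $s\to+\infty$; the other case is
symmetric. Put $e(s)=\sigma(s)^2-\sigma_\infty^2$. We first find a sequence $s_k\to\infty$ with
\begin{equation}
\label{eq:seq}
  e(s_k)\ne0,\qquad\sigma'(s_k)\to0,\qquad\sigma(s_k)^2\sigma'(s_k)^2=o(|e(s_k)|).
\end{equation}
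The function $r=|\sigma-\sigma_\infty|^{1/2}$ tends to $0$, has isolated zeros, and is
differentiable away from them. There are $s_k\to\infty$ with $r(s_k)>0$ and $r'(s_k)\to0$.
Indeed, if $r$ has arbitrarily large zeros, take maximum points between consecutive
zeros. Otherwise apply the mean value theorem on $[k,k+1]$. Along this sequence,
$\sigma'^2=4r^2r'^2=o(|\sigma-\sigma_\infty|)$. Whether or not $\sigma_\infty=0$, for large $k$ the
number $\sigma(s_k)+\sigma_\infty$ is non-zero and $\sigma(s_k)^2=O(|\sigma(s_k)+\sigma_\infty|)$. This
proves \eqref{eq:seq}.

Fix $b\in\R^K$ and $\xi\in\Omega$, and put $M=\nabla^2L_0(b)$ and
$B=\sum_i\nabla\ell_i(b)\hat g_i^\top$. Apply Lemma~\ref{lem:eig} with $c=(s_k,\dots,s_k)$ to a
non-zero eigenvector for $\lambda$. Below, $\sigma$, $\sigma'$ and $e$ are evaluated at $s_k$. All
$z_i$ equal one vector $z$, and all $S_j$ equal $S=\lambda I-\lambda^{-1}\sigma'^2BB^\top$. For large
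$k$, the matrix $S$ is invertible and $\lambda S^{-1}=I+O(\sigma'^2)$. By \eqref{eq:eig},
\[
  \lambda\beta=Mz,\qquad V_j=\sigma S^{-1}Mz .
\]
In particular $z\ne0$. Substituting into $z=\beta+\sigma\sum_jV_j$ gives
\[
  \big|\lambda z-(1+d\sigma^2)Mz\big|=O(\sigma^2\sigma'^2)\,|z|=o(|e|)\,|z| .
\]
Since $M$ is symmetric, it has an eigenvalue $\mu$ such that, along a subsequence,
\[
  \lambda-(1+d\sigma_\infty^2)\mu-d\mu e=o(|e|).
\]
As $e\to0$, this gives $\lambda=(1+d\sigma_\infty^2)\mu$. Dividing by $e\ne0$ then gives $\mu=0$.
So $\lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Here $\sigma_{ij}(0)=0$ and $s_{ij}:=\sigma_{ij}'(0)>0$.

\emph{The squared loss.} Apply Proposition~\ref{prop:square} with $u=(U,c)$ and
$h_i=\big(\sigma_{ij}(\ip{u_j}{\hat g_i})\big)_{j=1}^d$. At $U=0$ we have $D_\xi h_i=0$. Taking
$c=0$ in (i) gives $\lambda=1$. Taking $c=(\varepsilon,0,\dots,0)$ in (ii) gives
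$\sum_i\sigma_{i1}(\varepsilon)=0$ for all small $\varepsilon$. This contradicts $\sum_is_{i1}>0$.

\emph{A general loss.} Now the preceding layer is fully connected and leaky. On the
cell, replace each of its activations by the analytic function with which it agrees.
Then $\tilde L$ also continues to all values of the weights and biases of that layer, and
$\lambda$ remains a constant eigenvalue. Set these parameters to zero, so that $g_i=0$ for
all $i$.

At $c=0$, the only possibly non-zero column of $J_j$ is now $\nabla A_j(b)$, where
$A_j=\sum_is_{ij}\ell_i$. So every eigenvalue of $S_j$ equals $\lambda$ or
$\lambda-|\nabla A_j(b)|^2/\lambda$. Each $A_j$ is bounded below. By Lemma~\ref{lem:small}, the
analytic function $\lambda^2-|\nabla A_j|^2$ is positive somewhere, and so its zero set is
null. Hence there is a non-empty open set $O\subset\R^K$ such that, for $b\in O$ and $c=0$,
the matrix $S_1$ is positive definite and all $S_j$ are invertible.

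Fix $b\in O$. Apply Lemma~\ref{lem:eig} with $c=(\varepsilon,0,\dots,0)$ and small
$\varepsilon\neq0$ to a non-zero eigenvector for $\lambda$. For $j\ge2$, \eqref{eq:eig} gives
$S_jV_j=0$, so $V_j=0$. Put
\[
  M_0=\nabla^2L_0(b),\qquad M_k=\sum_i\sigma_{i1}(\varepsilon)^k\,\nabla^2\ell_i(b)\quad(k=1,2).
\]
The remaining equations in \eqref{eq:eig} are
\[
  (\lambda I-M_0)\beta=M_1V_1,\qquad(S_1-M_2)V_1=M_1\beta .
\]
For small $\varepsilon$ the inverse $T_\varepsilon=(S_1-M_2)^{-1}$ exists, and it converges to a
positive definite matrix $T_0$ as $\varepsilon\to0$. If $\beta=0$, then $V_1=0$ and the
eigenvector vanishes. So we may scale $\beta=\beta_\varepsilon$ to unit length, and
\[
  (\lambda I-M_0)\beta_\varepsilon=M_1T_\varepsilon M_1\beta_\varepsilon,\qquad
  M_1=\varepsilon\nabla^2A_1(b)+O(\varepsilon^2).
\]
Choose a sequence $\varepsilon\to0$ along which $\beta_\varepsilon$ converges to a unit vector
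$\beta_0$. Then $M_0\beta_0=\lambda\beta_0$. Taking the inner product of the displayed equation
with $\beta_0$ gives $\ip{M_1\beta_0}{T_\varepsilon M_1\beta_\varepsilon}=0$. Divide by $\varepsilon^2$ and
pass to the limit. Since $T_0$ is positive definite, we obtain $\nabla^2A_1(b)\beta_0=0$.

Finally, let $s=\min_is_{i1}>0$ and
\[
  F=A_1-sL_0=\sum_i(s_{i1}-s)\ell_i .
\]
This function is analytic on $\R^K$ and bounded below. We have shown that
$\nabla^2F(b)\beta_0=-s\lambda\beta_0$, and $b\in O$ was arbitrary. So $-s\lambda<0$ is a constant
eigenvalue of $F$ on $\R^K$. By Lemma~\ref{lem:lines}, $F$ tends to $-\infty$ along a line,
a contradiction.
\end{proof}

\end{document}
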